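\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof of the Computational Benefit of\\ Multimodal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two views of an object can be easier to learn from than either view alone. Lu \cite{lu24} made this precise with a task that is learnable in polynomial time from two modalities and NP-hard to learn properly from each one, although a bijection links them. We give a short, elementary proof of this theorem, with the same hypothesis class, the intersections of two half-spaces. We append random signs to each example, and let the second modality flip them according to the target. One paired example then determines the target, while the signs in either modality alone are pure noise. The only outside fact the proof uses is the NP-completeness of set splitting.
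\end{abstract}

\section{Introduction}
People learn through several senses at once, and part of what they learn comes from comparing one sense with another. A machine trained on paired data can make the same comparison. It is natural to ask whether this can save computation.

Lu \cite{lu24} proved that it can: there is a task that is easy with two modalities and NP-hard with either one. That proof places the normals of two half-spaces in a column of an orthogonal matrix relating the modalities. The learner collects a basis of examples, solves a linear system for the matrix, and fits two thresholds. A non-degeneracy assumption supplies the basis, and VC theory bounds the risk. Hardness comes from the inapproximability theorem of Khot and Saket \cite{ks}, which rests on the PCP theorem.

We show that the theorem needs none of these tools. Our matrix is diagonal with entries $\pm1$. The multimodal learner reads the exact target from one example, so there is nothing to fit, no generalization bound to prove, and no non-degeneracy to assume. On the hard instances the two modalities have the same distribution, so one reduction serves for both. That reduction is a brief convexity argument, which we give in full.

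\subsection{Related Works}
\textbf{Separations in Multimodal Learning}: a statistical separation appears in \cite{lu23}. The closest work to ours is \cite{lu24}. We take from it the statement, the hypothesis class, and the idea of storing the target in an orthogonal map on coordinates that do not affect the label. Karchmer \cite{karchmer} gives an average-case separation under the low-noise LPN assumption, with a probabilistic map between the modalities. That result is incomparable with the one treated here.

\textbf{Hardness of Proper Learning}: the method of turning a proper learner into an RP algorithm is due to Pitt and Valiant \cite{pv}. Megiddo \cite{megiddo} proved that separability by two hyperplanes is NP-complete, and Blum and Rivest \cite{br} reduced set splitting to finding a consistent intersection of two half-spaces. Lemma \ref{lem:geometry} is a variant of their reduction, arranged so that the target is a slab whose normal is the splitting itself.

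\textbf{Secret Sharing}: writing a secret $w$ as the product of two sign vectors, each uniform on its own, is the one-time pad \cite{shannon}. Our contribution is to observe that this device and the classical reduction are enough for Lu's theorem.

\section{Setting}
We first fix the learning model, following \cite{lu24}, and then state the NP-complete problem from which we reduce.

\subsection{Multimodal Learning Setup}
An example is a triple $(x,y,z)\in\cX\times\cY\times\cZ$, where the modalities $\cX,\cY$ are subsets of $\mathbb{R}^d$ and $\cZ=\{+,-\}$. A learning problem $(\cX,\cY,\cZ)$ is a family of distributions on examples, called instances, in growing dimension $d$. Each instance must satisfy $y=f(x)$ for a bijection $f:\cX\to\cY$. As in the construction of \cite{lu24}, $f$ may depend on the instance and is not given to the learner. The unimodal problems $(\cX,\cZ)$ and $(\cY,\cZ)$ are obtained by deleting $y$ and $x$, respectively.

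The risk of a hypothesis is the probability that it mislabels a fresh example. A PAC learner receives $\epsilon,\delta\in(0,1)$ and independent examples from any instance. With probability at least $1-\delta$, it must return a hypothesis of risk at most $\epsilon$. Polynomial time means polynomial in $d$, $1/\epsilon$, $1/\delta$ and the bit length of the examples. As in \cite{lu24,ks}, a learning problem is called NP-hard if a polynomial-time learner for it implies $\mathrm{NP}=\mathrm{RP}$.

Until Section \ref{sec:ext}, all learners are proper, as in the main theorem of \cite{lu24}. They output a member of the class $\cS$ of intersections of two half-spaces,
$$
h(x)=+\quad\Longleftrightarrow\quad r_1^\top x\le c_1\ \text{ and }\ r_2^\top x\le c_2,
$$
with rational coefficients written in binary. We do not normalize $r_1,r_2$.

\subsection{Set Splitting}
\begin{definition}[Set splitting]
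The input is a collection $\cT$ of subsets of $\{1,\dots,n\}$, each of size two or three. A vector $w\in\{\pm1\}^n$ is a \emph{splitting} of $\cT$ if it is non-constant on every $T\in\cT$. The question is whether a splitting exists.
\end{definition}

\begin{theorem}[{\cite{lovasz}; see \cite[Problem SP4]{gj}}]\label{thm:split}
Set splitting is NP-complete.
\end{theorem}

\section{A Computational Separation from Random Signs}\label{sec:construction}
Let $\cX=\cY=\mathbb{Q}^n\times\{\pm1\}^n$, and write a point as $(u,s)$. The symbol $\odot$ denotes the coordinatewise product. The problem is built in three steps.

\textbf{Step 1:} For each $w\in\{\pm1\}^n$, define a target $h_w\in\cS$ that ignores $s$:
$$
h_w(u,s)=+\quad\Longleftrightarrow\quad -\tfrac12\le w^\top u\le\tfrac12 .
$$

\textbf{Step 2:} Link the modalities by
$$
f_w(u,s)=(u,\,w\odot s).
$$
This is a diagonal orthogonal map. It is its own inverse, hence a bijection from $\cX$ to $\cY$.

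\textbf{Step 3:} Form an instance by choosing any $w$ and any distribution of $x$ on $\cX$, and setting
$$
y=f_w(x),\qquad z=h_w(x).
$$

We prove the following theorem for this problem. Its first sentence is the main theorem of \cite{lu24}.

\begin{theorem}[Computational separation]\label{main}
There is a problem $(\cX,\cY,\cZ)$, whose modalities are linked by a bijection $y=f(x)$, such that $(\cX,\cY,\cZ)$ has a polynomial-time PAC learner and each of $(\cX,\cZ)$ and $(\cY,\cZ)$ is NP-hard. Moreover, the multimodal learner uses one example, and returns a member of $\cS$ that has risk zero when applied to $x$ alone or to $y$ alone.
\end{theorem}

\section{Proof of Theorem \ref{main}}
Let $e_1,\dots,e_n$ be the standard basis of $\mathbb{R}^n$. Given an input $\cT$ to set splitting, form the list $L$ of labeled points
$$
(e_i,-)\quad\text{for }1\le i\le n,
\qquad\qquad
(p_T,+)\quad\text{for }T\in\cT,\quad\text{where } p_T=\frac1{|T|}\sum_{i\in T}e_i .
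$$
Say that $h$ \emph{fits $L$ at $s$} if $h(u,s)=z$ for every $(u,z)\in L$.

\begin{lemma}\label{lem:geometry}
If $w$ is a splitting of $\cT$, then $h_w$ fits $L$ at every $s$. If some $h\in\cS$ fits $L$ at some $s$, then $\cT$ has a splitting.
\end{lemma}

\begin{proof}
A splitting $w$ has $|w^\top e_i|=1$ and $|w^\top p_T|\le 1/3$, which proves the first claim.

For the second, let $K_j$ be the set of $u$ such that $(u,s)$ violates the $j$-th inequality of $h$. The sets $K_1,K_2$ are convex, and their union contains every $e_i$ and no $p_T$. Put $w_i=1$ if $e_i\in K_1$, and $w_i=-1$ otherwise. If $w$ were constant on some $T\in\cT$, a single $K_j$ would contain all $e_i$ with $i\in T$, and hence their average $p_T$. So $w$ is a splitting.
\end{proof}

\begin{lemma}\label{lem:hard}
Both $(\cX,\cZ)$ and $(\cY,\cZ)$ are NP-hard to learn with $\cS$.
\end{lemma}

\begin{proof}
Suppose $A$ is a polynomial-time learner for either problem. Given $\cT$, build $L$, repeating entries so that its length $N$ is the next power of two. Let $P_L$ be the law of $((u,s),z)$, where $(u,z)\in L$ and $s\in\{\pm1\}^n$ are uniform and independent. We can sample $P_L$ knowing only $\cT$.

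Run $A$ on $P_L$ with $\epsilon=1/(4N)$ and $\delta=1/4$, and reject unless it returns some $h\in\cS$ within its time bound. Then draw a fresh uniform $s$, and accept exactly when $h$ fits $L$ at $s$.

If $\cT$ has no splitting, we never accept, by Lemma \ref{lem:geometry}.

If $\cT$ has a splitting $w$, consider the instance with target $h_w$ in which $x=(u,s)$ is drawn as above. By Lemma \ref{lem:geometry}, $(x,z)$ has law $P_L$. So does $(y,z)$, because $w\odot s$ is again uniform and independent of $(u,z)$. Hence $h$ has risk at most $1/(4N)$ with probability at least $3/4$. For such an $h$, the expected number of entries of $L$ mislabeled at a uniform $s$ is at most $1/4$, so $h$ fits $L$ at $s$ with probability at least $3/4$. We therefore accept with probability at least $9/16$.

Thus set splitting is in RP, and Theorem \ref{thm:split} gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

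\begin{lemma}\label{lem:easy}
$(\cX,\cY,\cZ)$ can be learned with $\cS$ to risk zero, from one example and in linear time.
\end{lemma}

\begin{proof}
Given $x=(u,s)$ and $y=(u,t)$, compute $s\odot t=s\odot w\odot s=w$ and output $h_w$. Every example satisfies $h_w(x)=h_w(y)=z$.
\end{proof}

Lemmas \ref{lem:hard} and \ref{lem:easy} prove Theorem \ref{main}.

\section{Separation in Weak and Improper Learning}\label{sec:ext}
This section is not needed for Theorem \ref{main}. The argument of \cite{lu24} inherits from \cite{ks} a property beyond the stated theorem, namely hardness at accuracy close to $1/2$. That paper also treats improper learners. We show that random signs give these extensions too.

If the learners must output one of the targets $h_v$, as the learner of Lemma \ref{lem:easy} does, then two points suffice for hardness of weak learning.

\begin{proposition}\label{prop:partition}
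In the problem of Section \ref{sec:construction}, it is NP-hard to find from either modality alone, with probability at least $3/4$, a hypothesis in $\{h_v:v\in\{\pm1\}^n\}$ of risk less than $1/2$.
\end{proposition}

\begin{proof}
It is NP-complete to decide, given $a\in\mathbb{Z}^n$, whether $w^\top a=0$ for some $w\in\{\pm1\}^n$; this is the partition problem \cite{karp}. Let $L$ consist of $(2a,+)$ and $(2a+e_1,-)$. Run the learner on $P_L$ within its time bound, and accept exactly when it returns an $h_v$ with $v^\top a=0$. We never accept if there is no solution. If $w$ is a solution, then $h_w$ labels both points correctly, so $P_L$ is again the law of both $(x,z)$ and $(y,z)$ in an instance. Any $h_v$ of risk less than $1/2$ labels $2a$ positive, and this forces the integer $v^\top a$ to be zero.
\end{proof}

These hard instances can even share one bijection. Let $w(a)$ be the lexicographically first solution for $a$, or the all-ones vector if there is none, and keep only the instances above with $w=w(a)$. All of them satisfy $y=f(x)$ for the single involution $f(u,s)=(u,\,w(\lfloor u/2\rfloor)\odot s)$, where the floor is taken coordinatewise.

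For larger hypothesis classes we use two hardness results on which \cite{lu24} also relies.

\begin{theorem}[\cite{ks}]\label{thm:ks}
Fix an integer $\ell$ and $\eta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm distinguishes the following two cases for a list of labeled points in $\mathbb{Q}^n$: some intersection of two half-spaces labels all the points correctly; or every function of $\ell$ linear threshold functions labels at most a $1/2+\eta$ fraction correctly.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.1]{dv}}]\label{thm:dv}
Assume that local pseudorandom generators with polynomial stretch exist, in the sense of \cite[Assumption 2.1]{dv}. Then DNF formulas with $n$ variables and $n$ terms cannot be PAC-learned in polynomial time, even with arbitrary hypotheses evaluable in polynomial time.
\end{theorem}

\begin{theorem}[Weak and improper separation]\label{thm:ext}
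For each statement below there is a problem that satisfies it, has modalities linked by a diagonal orthogonal map, and is learnable in polynomial time to risk zero from one paired example.
\begin{enumerate}
\item The targets lie in $\cS$. For all fixed $\ell$ and $\gamma\in(0,1/2)$, it is NP-hard to find from either modality alone, with probability at least $3/4$, a function of $\ell$ linear threshold functions with risk at most $1/2-\gamma$.
\item The targets are intersections of $n$ half-spaces. Under the assumption of Theorem \ref{thm:dv}, neither unimodal problem has a polynomial-time learner, proper or improper.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g_w$ be a classifier in $n$ variables described by a string $w\in\{\pm1\}^k$. Use $k$ sign coordinates, so that $d=n+k$, and set
$$
x=(u,s),\qquad y=(u,w\odot s),\qquad z=g_w(u).
$$
One paired example reveals $w$, as before. On the other hand, appending uniform signs to ordinary examples $(u,g_w(u))$ simulates either modality exactly. Any hypothesis $h$ has, on this instance,
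\begin{equation}\label{eq:slice}
\operatorname{risk}(h)=\mathbb{E}_s[\operatorname{err}(s)],
\qquad\text{where }\operatorname{err}(s)=\Pr_u[h(u,s)\ne g_w(u)].
\end{equation}

For the first statement, let $w$ be a padded binary encoding of two rational inequalities; malformed strings denote a fixed pair. Let $L$ be a list in the first case of Theorem \ref{thm:ks}, and assign each negative point to an inequality that it violates. Require $r_j^\top u\le c_j$ at the positive points and $r_j^\top u\ge c_j+1$ at the negative points assigned to $j$. This linear system in $(r_j,c_j)$ is feasible by rescaling, so it has a rational solution of polynomial bit length \cite[Theorem 10.1]{schrijver}. Thus some $g_w$ labels $L$ correctly, with $k$ a fixed polynomial in the size of $L$.

Run the supposed learner with $u$ uniform on $L$, draw a uniform $s$, and accept if $h(\cdot,s)$ labels more than a $1/2+\gamma/2$ fraction of $L$ correctly. When the learner succeeds, \eqref{eq:slice} and Markov's inequality bound the probability of rejection by $(1-2\gamma)/(1-\gamma)\le1-\gamma$. In the second case of Theorem \ref{thm:ks}, with $\eta=\gamma/2$, we never accept, because $h(\cdot,s)$ is still a function of $\ell$ linear threshold functions. Repeating $O(1/\gamma)$ times distinguishes the two cases.

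For the second statement, take $u\in\{0,1\}^n$ and $k=2n^2$, and let $w$ record which literals occur in each term of an $n$-term DNF. Let $g_w$ be the negation of that formula. It is a conjunction of $n$ clauses, hence an intersection of $n$ half-spaces. Run a unimodal learner with risk bound $\epsilon\delta/2$ and failure probability $\delta/2$, and draw a uniform $s$. By \eqref{eq:slice} and Markov's inequality, $\operatorname{err}(s)\le\epsilon$ with probability at least $1-\delta$ overall. Negating the labels and the output $h(\cdot,s)$ gives a DNF learner, contrary to Theorem \ref{thm:dv}.
\end{proof}

The improper separation in \cite{lu24} is worded as NP-hardness, but the results cited there rest on average-case or cryptographic assumptions. We claim only the conditional statement above.

\section{Conclusion}
Lu's separation follows from two elementary facts: a convex set contains the averages of its points, and two sign vectors can each be uniform while their product is prescribed. The resulting proof keeps the original hypothesis class and an orthogonal bijection, and its multimodal learner is exact after one example.

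Our construction shares the limitation of the original one, since the link between the modalities is designed to carry the answer. We leave two questions.
\begin{enumerate}
\item Proposition \ref{prop:partition} avoids the PCP theorem by restricting the hypotheses. Is there an equally elementary proof that weak learning is hard with all of $\cS$?
\item As asked in \cite{lu24}, does a separation hold when the link between the modalities arises naturally?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{br}
A.~Blum and R.~L. Rivest.
Training a 3-node neural network is NP-complete.
In \emph{Advances in Neural Information Processing Systems 1}, 1988.

\bibitem{dv}
A.~Daniely and G.~Vardi.
From local pseudorandom generators to hardness of learning.
In \emph{COLT}, 2021. arXiv:2101.08303.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem{karchmer}
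A.~Karchmer.
On stronger computational separations between multimodal and unimodal machine learning.
In \emph{ICML}, 2024. arXiv:2404.02254.

\bibitem{karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{ks}
S.~Khot and R.~Saket.
On hardness of learning intersection of two halfspaces.
In \emph{STOC}, 2008.

\bibitem{lovasz}
L.~Lov\'asz.
Coverings and colorings of hypergraphs.
In \emph{Proc.\ 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.

\bibitem{lu23}
Z.~Lu.
A theory of multimodal learning.
In \emph{NeurIPS}, 2023.

\bibitem{lu24}
Z.~Lu.
On the computational benefit of multimodal learning.
In \emph{ALT}, 2024. arXiv:2309.13782.

\bibitem{megiddo}
N.~Megiddo.
On the complexity of polyhedral separability.
\emph{Discrete \& Computational Geometry}, 3:325--337, 1988.

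\bibitem{pv}
L.~Pitt and L.~G. Valiant.
Computational limitations on learning from examples.
\emph{Journal of the ACM}, 35(4):965--984, 1988.

\bibitem{schrijver}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{shannon}
C.~E. Shannon.
Communication theory of secrecy systems.
\emph{Bell System Technical Journal}, 28(4):656--715, 1949.

\end{thebibliography}

\end{document}
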